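\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{A lower bound on the probability that a sum of independent $[0,1]$-valued random variables exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S$ be a sum of $n$ independent $[0,1]$-valued random variables, of variance $v=np(1-p)\geq 2$, where $p\leq 1/2$. We show that $S$ exceeds its mean with probability larger than $\frac12-\frac{2-p}{3\sqrt{2\pi v}}$. When $np$ is an integer, this probability is smallest for the binomial law. When $v$ is an integer and $n$ is unrestricted, its infimum is given by the Poisson law. We also obtain a weaker bound for $v<2$.
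\end{abstract}

\noindent\emph{Keywords}: lower bounds; binomial tails; bounded summands; extremal problems; steepest descent

\section{Prologue, related work and main result}

We write $\Bin(n,p)$ and $\Poi(\lambda)$ for binomial and Poisson random variables, and $\Gamma_a$ for a gamma random variable of shape $a$ and scale $1$. The distribution function of the beta law of parameters $a,b$ is denoted $I_x(a,b)$, and $x_+=\max\{x,0\}$. This note asks how unlikely it can be that a sum of independent bounded random variables, of a given variance, exceeds its mean.

Pelekis and Ramon \cite{PR} proved that, for $p\in[\frac1n,1-\frac1n]$ and $v=np(1-p)$,
\begin{equation}\label{PRbound}
\PP[\Bin(n,p)\geq np]\geq \frac{1}{2\sqrt2}\cdot\frac{\sqrt v}{1+\sqrt{v+1}} .
\end{equation}
For $v>8$ this improves the bound $\frac14$ of Greenberg and Mohri \cite{GM}. Doerr \cite{Doerr} and Pinelis \cite{Pinelis} obtained the bound $\frac14$ for the strict event whenever $\log(4/3)/n\leq p<1$. Doerr also showed that, for $\frac1n\leq p<1$ and $k=\lfloor np\rfloor$,
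\[ \PP[\Bin(n,p)>np]>\frac12-\sqrt{\frac{n}{2\pi k(n-k)}} . \]
Janson \cite{Janson} studied this probability by asymptotic expansions. Beyond the binomial law, Ai, Karagiannis, Ku\v{z}elka and Pelekis \cite{AKKP} give conditions under which the bound $\frac14$ holds for heterogeneous Bernoulli sums. Liu \cite{Liu} proves that a positively weighted sum of independent Bernoulli variables of common mean $p\leq\frac13$ reaches its mean with probability at least $p$.

For large variance, the best general bounds in terms of the variance that we know of come from normal approximation. They have the form
\begin{equation}\label{BE}
\PP[S>\EE S]\geq\frac12-\frac{C}{\sqrt{\operatorname{Var}S}} .
\end{equation}
Shevtsova's Berry--Esseen inequality \cite{Shevtsova} gives $C=0.5583$ for independent $[0,1]$-valued summands. Mattner \cite{Mattner} obtains $C=0.3440$ for Bernoulli summands; see also \cite[Section 1.3]{AKKP}. Our result applies to arbitrary $[0,1]$-valued summands and identifies the extremal laws.

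\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent random variables with values in $[0,1]$. Let $S$ be their sum and $v$ its variance, and define $p\in[0,\frac12]$ by $np(1-p)=v$.
\begin{enumerate}
\item[(a)] If $v\geq2$, then
\[ \PP[S>\EE S]\;\geq\; I_p(np+1,\,n-np)\;>\;\frac12-\frac{2-p}{3\sqrt{2\pi v}} . \]
In particular, if $np$ is also an integer, then $\PP[S>\EE S]\geq\PP[\Bin(n,p)>np]$.
\item[(b)] If $v\geq2$, then $\PP[S>\EE S]\geq\PP[\Gamma_{v+1}\leq v]$. In particular, if $v$ is also an integer, then $\PP[S>\EE S]\geq\PP[\Poi(v)>v]$.
\item[(c)] If $v\leq2$, then $\PP[S>\EE S]\geq\frac12\left(1-(10e^{-2}-1)^{v/2}\right)$.
\end{enumerate}
\end{theorem}

The binomial bound in (a) is attained, and the Poisson bound in (b) is the exact infimum. For $v\geq2$, inequality (\ref{BE}) holds with $C=\frac{2}{3\sqrt{2\pi}}=0.26596\ldots$, and with no smaller constant. Maximising $\frac12\sqrt v\,(10e^{-2}-1)^{v/2}$ shows that it holds with $C=0.2974$ at every positive variance.

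The theorem improves (\ref{PRbound}) on its whole range, in which $v\geq\frac12$. The bound (\ref{PRbound}) is at most $\frac14$ for $v\leq 8$ and always below $0.36$, whereas (a) exceeds $0.31$ for $v\geq2$ and $0.40$ for $v\geq8$. On $[\frac12,2]$, the ratio of the bound in (c) to that in (\ref{PRbound}) is increasing, and it exceeds $1$ at $v=\frac12$.

The proof, given in the next section, has two parts. We first write the cumulant generating function of $S$ as a mixture of Bernoulli ones, and bound $\PP[S>\EE S]$ from below by a contour integral. We then minimise this integral over all mixing measures. Several classical ideas enter: the representation of an analytic function by the boundary values of its imaginary part \cite{Donoghue}, trigonometric convexity \cite{Levin}, steepest descent \cite{Daniels}, and Hoeffding's method of varying success probabilities \cite{Hoeffding}. Section \ref{remarks} discusses sharpness.

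\section{Proof of Theorem \ref{main}}

Let $\HH$ be the open upper half-plane. The substitution $e^z=1-1/w$ maps $\HH$ onto the strip $0<\im z<\pi$. It sends $w=\infty$ to $z=0$ and $w=1/(1+e^x)$ to $z=x+i\pi$. For $s\in[0,1]$ set
\[ \kappa_s=\log(1-s+se^z)-sz=\log(w-s)-(1-s)\log w-s\log(w-1), \]
with arguments in $[0,\pi]$. Values at real $w$ are limits from $\HH$, and integrals in $w$ are taken through $\HH$.

Given a finite positive measure $\nu$ on $[0,1]$, define
\[ K=\int\kappa_s\,d\nu(s),\qquad \mu=\int s\,d\nu(s),\qquad V(\nu)=\int s(1-s)\,d\nu(s), \]
and let $\alpha(t)=\nu((t,1])-\mu$ for $0<t<1$. We always assume $V(\nu)>0$. Then $K=V(\nu)/(2w^2)+O(w^{-3})$ at infinity, and $\im K(t)=\pi\alpha(t)$ when $t\in(0,1)$ is not an atom of $\nu$.

The function $\alpha$ is non-increasing, positive near $0$ and negative near $1$. Call $\tau\in(0,1)$ a \emph{pivot} if $\alpha\geq0$ on $(0,\tau)$ and $\alpha\leq0$ on $(\tau,1)$. For a pivot $\tau=1/(1+e^{x_0})$, set
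\begin{equation}\label{defJ}
J(\nu)=\frac1\pi\im\int_\infty^\tau\frac{e^K-1}{1-w}\,dw=\frac1\pi\im\int_0^{x_0+i\pi}\frac{e^K-1}{e^z-1}\,dz .
\end{equation}
The choice of pivot does not matter, since the integrand is real between two pivots. Atoms at $0$ and $1$ affect none of $K,\alpha,V,J$.

\begin{lemma}\label{cont}
If $\nu_k\to\nu$ weakly and $V(\nu)>0$, then $J(\nu_k)\to J(\nu)$.
\end{lemma}
\begin{proof}
We have $\alpha_k\to\alpha$ at the continuity points of $\alpha$. So every limit point of pivots of $\nu_k$ is a pivot of $\nu$. Along a subsequence for which the pivots converge, take the second integral in (\ref{defJ}) over a straight segment. The integrands are uniformly bounded and converge at interior points, and bounded convergence applies.
\end{proof}

To compare $J$ with a probability, we need the following observation.

\begin{lemma}\label{trig}
Let $Z_1,\ldots,Z_n$ be independent, where $Z_j$ takes values in a closed interval $D_j$ of length less than $1$. Write $\EE e^{i\pi Z_j}=\varrho_je^{i\pi c_j}$ with $\varrho_j>0$ and $c_j\in D_j$. If $\sum_j c_j\leq0$, then $\EE\sin\big(\pi(\sum_jZ_j)_+\big)\geq0$.
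\end{lemma}
\begin{proof}
Let $f(s)=\sin(\pi s_+)$. On any interval of length less than $1$, the function $f$ coincides with one of $0$, $\sin\pi s$ and $\max\{0,\sin\pi s\}$. Since $\EE\sin\pi(s+Z_j)=\varrho_j\sin\pi(s+c_j)$, in each case we get
\[ \EE f(s+Z_j)\geq\varrho_jf(s+c_j). \]
Applying this to one variable at a time gives $\EE f(\sum_j Z_j)\geq f(\sum_j c_j)\prod_j\varrho_j=0$.
\end{proof}

\begin{lemma}\label{reduction}
Let $S$ be as in Theorem \ref{main}, with $v>0$. There is a measure $\nu$ of mass at most $n$ such that $V(\nu)=v$ and $\PP[S>\EE S]\geq J(\nu)$.
\end{lemma}
\begin{proof}
We may assume that $Z_j=X_j-\EE X_j$ takes values in an interval $D_j$ of length less than $1$. Indeed, the general case follows by considering $tX_j$, letting $t\uparrow1$, and applying Lemma \ref{cont} to a weakly convergent subsequence of the resulting measures.

Let $z=x+iy$ with $0\leq y\leq\pi$. The values of $e^{zZ_j}$ lie in a sector of opening less than $\pi$. Hence $M_j(z)=\EE e^{zZ_j}$ does not vanish, and it has an analytic logarithm $\Lambda_j$ with $\im\Lambda_j\in yD_j$. If $Z_j'$ is an independent copy of $Z_j$, then
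\[ |M_j|^2\,\im\Lambda_j'=\tfrac12\,\EE\left[e^{x(Z_j+Z_j')}(Z_j-Z_j')\sin\big(y(Z_j-Z_j')\big)\right]\geq0 . \]
Put $\Lambda=\sum_j\Lambda_j$. It follows that $\beta(x)=\frac1\pi\im\Lambda(x+i\pi)$ is continuous and non-decreasing, with total increase at most $n$. Let $\nu$ be the image of $d\beta$ under $x\mapsto1/(1+e^x)$.

The function $\im(\Lambda-K)$ is bounded and harmonic in the strip, zero on its lower edge and constant on its upper edge. So $\Lambda-K$ is affine in $z$. Both $\Lambda$ and $K$ are $O(z^2)$ at $0$, and hence $\Lambda=K$. In particular $V(\nu)=\Lambda''(0)=v$ and $\beta(x)=\alpha(1/(1+e^x))$.

Set $Z=S-\EE S$. By (\ref{defJ}) we have $J(\nu)=\EE h(Z,x_0)$, where
\[ h(s,x)=\frac1\pi\im\int_0^{x+i\pi}\frac{e^{sz}-1}{e^z-1}\,dz,\qquad \frac{\partial h}{\partial x}=-\frac{e^{sx}\sin\pi s}{\pi(1+e^x)} . \]
Integrating along the real axis and then vertically shows that $h(s,-\infty)=1$ for $s>0$, and that $h(s,+\infty)=0$ for $s\leq0$. Therefore
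\[ \PP[Z>0]-J(\nu)=\int_{-\infty}^{x_0}\frac{\EE\left[e^{xZ}\sin(\pi Z_+)\right]}{\pi(1+e^x)}\,dx+\int_{x_0}^{\infty}\frac{\EE\left[e^{xZ}\sin(\pi(-Z)_+)\right]}{\pi(1+e^x)}\,dx . \]
Fubini's theorem applies because $|\sin\pi s|\leq\pi|s|$. After tilting the probability measure by $e^{xZ}$, the $Z_j$ remain independent, and the numbers $c_j$ of Lemma \ref{trig} add up to $\beta(x)$. For $x<x_0$ we have $\beta(x)\leq0$, so the first integrand is non-negative. For $x>x_0$ we have $\beta(x)\geq0$, and the same lemma applied to the $-Z_j$ handles the second.
\end{proof}

It remains to minimise $J$. Call $\nu$ \emph{discrete} if $\nu=\sum_{j=1}^d\nu_j\delta_{p_j}$, with $\nu_j>0$ and $0<p_1<\cdots<p_d<1$. In that case
\begin{equation}\label{Kprime}
e^{-K}=\Big(1-\frac1w\Big)^{\mu}\prod_j\Big(1-\frac{p_j}{w}\Big)^{-\nu_j},\qquad K'(w)=\frac1{w(1-w)}\sum_j\frac{\nu_jp_j(1-p_j)}{w-p_j} .
\end{equation}
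Thus $e^K$ vanishes at the atoms, and $e^{-K}$ vanishes at $0$ and $1$. Either the pivot is unique and is an atom, or the pivots fill the interval between two consecutive atoms.

Every $\nu$ is a weak limit of finitely supported measures with the same mass and the same value of $V$. To see this, partition $[0,1]$ finely and move the mass of each piece to a point where $s(1-s)$ takes its average value over that piece.

\begin{lemma}\label{descent}
Let $\nu$ be discrete, and let $\tau$ be a pivot that is an atom. There is a path $w(\ell)$, $0<\ell<\infty$, from $\infty$ to $\tau$ in $\HH\cup(0,1)$, on which $K(w(\ell))=-\ell$. The angle $\omega(\ell)=-\arg(1-w(\ell))$ lies in $[0,\frac\pi2]$, and
\begin{equation}\label{angle}
J(c\nu)=\frac1\pi\int_0^\infty\omega(\ell)\,ce^{-c\ell}\,d\ell\qquad\text{for all } c>0 .
\end{equation}
\end{lemma}
\begin{proof}
The expansion of $K$ at infinity gives the path for small $\ell$. By (\ref{Kprime}), $K'$ has no zeros in $\HH$, so the path continues until it approaches the boundary of $\HH$. On the real axis outside $[0,1]$ we have $K\geq0$, and $\re K\to+\infty$ at $0$ and $1$. At $t\in(0,1)$, the limit values of $\frac1\pi\im K$ lie in $[\alpha(t+),\alpha(t-)]$. Hence the path can approach only pivots. If the pivot is unique, the path ends there, with $\ell\to\infty$.

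Otherwise the pivots fill an interval $[p_j,p_{j+1}]$. On it $K$ is real, tends to $-\infty$ at both ends, and has exactly one critical point. Near any other point of this closed interval, $K$ takes no real values in $\HH$. At an endpoint, say $p_j$, this is because $e^{K/\nu_j}$ has a simple zero. So the path arrives at the critical point, and we continue it along the interval to $\tau$.

If $w\in\HH$ and $\re w\geq1$, then $s\mapsto\arg(w-s)$ is strictly convex on $[0,1]$, whence $\im K(w)<0$. Thus $\re w(\ell)<1$ and $\omega\leq\frac\pi2$. Finally, $\pi J(c\nu)=\int_0^\infty(e^{-c\ell}-1)\,d\omega(\ell)$, and an integration by parts gives (\ref{angle}).
\end{proof}

We will use the following form of Euler's beta integral.

\begin{lemma}\label{beta}
Let $\sigma,s,t$ be real, with $s$ strictly between $\sigma$ and $t$, and let $b>-1$ and $m\geq0$. Let $f$ be the analytic function on $\HH$ that equals $|w-t|^b|w-s|^{-m}$ for real $w$ near $\sigma$. Then
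\[ \frac1\pi\im\int_\sigma^tf(w)\,dw=\frac{\Gamma(b+1)\,|t-s|^{b+1-m}}{\Gamma(m)\,\Gamma(b+2-m)} . \]
This is positive if $0<m<b+2$, and zero if $m=0$.
\end{lemma}
\begin{proof}
For $m<1$, move the path onto the real axis. The left side becomes $\frac{\sin\pi m}{\pi}B(1-m,b+1)|t-s|^{b+1-m}$, as claimed. Both sides are real-analytic in $m$.
\end{proof}

We next treat measures with one atom.

\begin{lemma}\label{binomial}
Let $0<p\leq\frac12$ and $q=1-p$. Then
\[ J(n\delta_q)\geq J(n\delta_p)=I_p(np+1,nq)>\frac12-\frac{2-p}{3\sqrt{2\pi npq}} . \]
\end{lemma}
\begin{proof}
With $\zeta=e^z$ we have $J(n\delta_p)=\Phi(p)$, where
\[ \Phi(t)=\frac1\pi\im\int_1^{1-1/t}\frac{(1-t+t\zeta)^n\zeta^{-np}-1}{\zeta(\zeta-1)}\,d\zeta,\qquad 0<t<1 . \]
Integrating along the positive axis and then along the semicircle $|\zeta|=1/t-1$ shows that $\Phi(0+)=0$. When we differentiate, the endpoint contributes a real term, so Lemma \ref{beta} gives
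\[ \Phi'(t)=\frac n\pi\im\int_1^{1-1/t}(1-t+t\zeta)^{n-1}\zeta^{-np-1}\,d\zeta=\frac{\Gamma(n+1)\,t^{np}(1-t)^{nq-1}}{\Gamma(np+1)\Gamma(nq)} . \]
This proves the equality.

Let $\psi(y)=\log(y/\sin y)$. Recall that $\psi'(y)=\frac1y-\cot y=\sum_{k\geq1}a_ky^{2k-1}$ on $(0,\pi)$, with $a_k>0$ and $a_1=\frac13$. Consequently $\tan y=\sum_k a_k(4^k-1)y^{2k-1}$ on $(0,\frac\pi2)$.

On the path of Lemma \ref{descent} for $n\delta_p$, write $z=x+iy$. Then $qe^{-pz}+pe^{qz}=e^{-\ell/n}$. Taking imaginary and real parts, and using $\omega=\arg(1-e^{-z})$, we find
\[ e^x=\frac{q\sin py}{p\sin qy}\geq1,\qquad \frac\ell n=\psi(y)-p\psi(py)-q\psi(qy),\qquad \cot\omega=\frac{e^x-\cos y}{\sin y} . \]
Interchanging $p$ and $q$ preserves the increasing relation between $y$ and $\ell$, and replaces $x$ by $-x$. This cannot decrease $\omega$, so (\ref{angle}) gives $J(n\delta_q)\geq J(n\delta_p)$.

The series of $\psi$ gives $\ell>n(1-p^3-q^3)y^2/6=npq\,y^2/2$. Moreover,
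\[ \cot\omega=\frac{q\cot qy-\cot y}{p}=\sum_ka_k\,\frac{1-q^{2k}}{1-q}\,y^{2k-1} . \]
Put $u=\frac{1-q}{1+q}\leq\frac13$. Then
\[ \frac{1-q^{2k}}{(1-q)(1+q)^{2k-1}}=\frac{(1+u)^{2k}-(1-u)^{2k}}{4^ku}\leq\frac{4^k-1}{3^{2k-1}}, \]
because the middle expression is non-decreasing in $u$. Hence $\cot\omega\leq\tan\frac{(1+q)y}{3}$ whenever $\frac{(1+q)y}3<\frac\pi2$. In all cases it follows that
\[ \omega\geq\frac\pi2-\frac{(1+q)y}{3}>\frac\pi2-\frac{2-p}{3}\sqrt{\frac{2\ell}{npq}} , \]
and (\ref{angle}) finishes the proof.
\end{proof}

The next lemma collects the first-order conditions that a minimiser of $J$ satisfies.

\begin{lemma}\label{critical}
Let $v\geq2$. Suppose that a discrete measure $\nu$ with $d$ atoms minimises $J$ among the measures having at most $d$ atoms, mass at most $n$, and $V=v$. If $d=1$, then $\nu_1=n$. If $d\geq2$, then there is a function
\[ g(w)=2\lambda\Big(\frac vw+2w\Big)-C,\qquad \lambda>0,\quad C\in\mathbb{R}, \]
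with the following properties.
\begin{enumerate}
\item[(i)] For some $s_0\in(p_d,1)$ we have $g>0$ on $(0,s_0]$ and $\int_{s_0}^1|e^{-K(s)}|\,g(s)\,ds\geq0$.
\item[(ii)] Suppose $\sigma\in(0,1)$ is not an atom, and set $W_\sigma=e^{i\pi\alpha(\sigma)-K}$, which is positive at $\sigma$. Then
\[ \im\int_\sigma^1W_\sigma\, g\,dw=-\sin\big(\pi\alpha(\sigma)_+\big) . \]
If $\alpha(\sigma)>0$, then also $\im\int_\sigma^0W_\sigma\, g\,dw=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that either $d\geq2$, or $d=1$ and $\nu_1<n$.

\emph{Step 1: Lagrange conditions.} We vary $p_1,\ldots,p_d$ and $\nu_d$, keeping $V=v$. If $d\geq2$, we only allow $\nu_d$ to decrease, and we can solve the constraint for some $p_j\neq\frac12$. If $d=1$, we can solve it for $\nu_1$. In both cases the admissible directions form a convex cone.

Let $\tau'\leq\tau''$ be the extreme pivots. They are atoms, and we move them with the parameters. Let $J_\tau$ be the first integral in (\ref{defJ}), taken along the vertical line ending at $\tau\in\{\tau',\tau''\}$. Near $\nu$ we have $J=\max\{J_{\tau'},J_{\tau''}\}$. This is clear if $\tau'=\tau''$. Otherwise it follows from
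\[ J_{\tau''}-J_{\tau'}=\frac{\sin\pi\alpha}{\pi}\int_{\tau'}^{\tau''}\frac{|e^{K(t)}|}{1-t}\,dt, \]
where $\alpha$ is the small constant value taken on $(\tau',\tau'')$.

Each $J_\tau$ is continuously differentiable in the parameters. To see this, put $w=\tau+u$ and note that, near $u=0$, $e^K$ is $u^{\nu(\{\tau\})}$ times a smooth function. The motion of the endpoint contributes nothing to the derivative, because the integrand is real there.

By minimality, $\max\{dJ_{\tau'},dJ_{\tau''}\}\geq0$ on the admissible cone. Separating the image of this cone from the open negative quadrant, we obtain a convex combination of the two differentials that is non-negative on the cone. Let $\langle f\rangle$ denote the same convex combination of the numbers $\frac1\pi\im\int_{\tau+i\infty}^\tau e^Kf\,dw$. The function $F(s)=\langle\kappa_s/(1-w)\rangle$ is continuously differentiable on $[0,1]$, with $F'=A-\bar A$, where
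\[ A(s)=\Big\langle\frac1{(1-w)(s-w)}\Big\rangle,\qquad \bar A=\Big\langle\frac{\log(1-1/w)}{1-w}\Big\rangle . \]
The combined differential has components $\nu_jF'(p_j)$ in $p_j$ and $F(p_d)$ in $\nu_d$. So there is a real $\lambda$ such that $G(s)=F(s)-\lambda s(1-s)$ satisfies
\begin{equation}\label{lagrange}
G(0)=G(1)=0,\qquad G'(p_j)=0\ \text{ for all } j,\qquad G(p_d)\leq0,
\end{equation}
with $G(p_1)=0$ if $d=1$.

We also have $\bar A>0$. Indeed, $H(w)=\int_0^1\log\frac{w-1}{w-s}\,\frac{ds}{1-s}$ is a primitive of $\frac{\log(1-1/w)}{1-w}$ that vanishes at infinity, and $\im H>0$ on $\HH$. By Lemma \ref{descent} and an integration by parts, each of the terms averaged in $\bar A$ equals $\frac1\pi\int_0^\infty\im H(w(\ell))\,e^{-\ell}d\ell>0$.

\emph{Step 2: a differential equation.} Let $s\in(0,1)$ not be an atom. By (\ref{Kprime}) and an integration by parts, whose boundary terms are real,
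\[ \sum_j\nu_jp_j(1-p_j)\frac{A(s)-A(p_j)}{s-p_j}=\Big\langle\frac{wK'(w)}{s-w}\Big\rangle=-\Big\langle\frac{s}{(s-w)^2}\Big\rangle=s\big((1-s)A(s)\big)' . \]
Put $Y(s)=-(1-s)G'(s)$, so that $A(s)=\bar A+\lambda(1-2s)-Y(s)/(1-s)$ and $Y(p_j)=0$. Substituting, we obtain
\begin{equation}\label{ode}
Y'-K'Y=g,\qquad\text{where } g(s)=\lambda\Big(\frac{2v}s+4s-3\Big)-\bar A .
\end{equation}
In particular $(|e^{-K}|Y)'=|e^{-K}|g$ on $(0,1)$ away from the atoms, and $|e^{-K}|Y$ vanishes at $0$ and $1$.

By (\ref{lagrange}) there is $s_0\in(p_d,1)$ with $Y(s_0)\leq0$. This says that $\int_{s_0}^1|e^{-K}|g\geq0$, so $g\geq0$ somewhere in $(s_0,1)$. Since $\bar A>0$, we conclude that $\lambda>0$. As $v\geq2$, the function $g$ is then strictly decreasing on $(0,1]$, and (i) follows.

If $d=1$, then (i) and (\ref{ode}) give $Y>0$ on $(0,p_1)$. Hence $G(p_1)<0$, a contradiction. This proves the assertion about $d=1$.

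\emph{Step 3: proof of (ii).} Extend $e^K$ to the lower half-plane by conjugation. Then $A(s)$ is a convex combination of the Cauchy integrals
\[ \frac1{2\pi i}\int_{\tau+i\infty}^{\tau-i\infty}\frac{e^{K(w)}\,dw}{(1-w)(s-w)},\qquad\tau\in\{\tau',\tau''\}. \]
Each is analytic in $s$ off the line $\re s=\tau$, and jumps by $-e^{K(s)}/(1-s)$ as $s\in\HH$ crosses that line from left to right. By analytic continuation, (\ref{ode}) holds off these lines. Thus $e^{-K}Y$ is a primitive of $e^{-K}g$ in $\HH$, except that across each line it jumps by the weight of that line in the convex combination. Therefore
\[ \int_\sigma^1e^{-K}g\,dw=-e^{-K(\sigma)}Y(\sigma)-\theta, \]
where $\theta\in[0,1]$ is the total weight of the lines to the right of $\sigma$. We have $\theta=1$ if $\alpha(\sigma)>0$, and $\theta=0$ if $\alpha(\sigma)<0$. Multiplying by $e^{i\pi\alpha(\sigma)}$ and taking imaginary parts gives the first identity in (ii). If $\alpha(\sigma)>0$, no line separates $\sigma$ from $0$, so $\int_\sigma^0W_\sigma g\,dw=-W_\sigma(\sigma)Y(\sigma)$ is real.
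\end{proof}

We now show that these conditions cannot hold when $d\geq2$.

\begin{lemma}\label{extremal}
If $\nu$ has mass at most $n$ and $V(\nu)=np(1-p)\geq2$, where $p\leq\frac12$, then $J(\nu)\geq J(n\delta_p)$.
\end{lemma}
\begin{proof}
Let $v=V(\nu)$. By Lemma \ref{cont} it suffices to consider measures with at most $N$ atoms, for each $N$. Those of mass at most $n$ with $V=v$ form a weakly compact set. So we may assume that $\nu$ minimises $J$ on this set and, after discarding atoms at $0$ and $1$, that $\nu$ is discrete. If $d=1$, then $\nu$ is $n\delta_p$ or $n\delta_{1-p}$ by Lemma \ref{critical}, and Lemma \ref{binomial} applies.

Suppose that $d\geq2$, and let $g$ be as in Lemma \ref{critical}. Set
\[ r=p_d,\qquad a=\sum_{j<d}\nu_jp_j,\qquad \eta=\nu_d-\mu . \]
Then $\eta$ is the value of $\alpha$ on $(p_{d-1},r)$, and $\nu_d(1-r)=a+\eta$. Hence
\begin{equation}\label{budget}
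2\leq v\leq a+\nu_d(1-r)=2a+\eta .
\end{equation}
We will use the decomposition
\begin{equation}\label{split}
g(w)=g(r)+2\lambda(r-w)\Big(\frac v{rw}-2\Big),\qquad g(r)>0,\quad\lambda>0 .
\end{equation}

\emph{Case 1: $\eta\leq\frac23$.} Take $\sigma\in(p_{d-1},r)$. Lemma \ref{critical}(ii) gives $\im\int_\sigma^1W_\sigma g\,dw\leq0$. We show that this quantity is positive. By (\ref{Kprime}),
\[ W_\sigma(w)=U(w)\,(1-w)^\mu(r-w)^{-\nu_d},\qquad U(w)=w^\eta\prod_{j<d}\Big(1-\frac{p_j}w\Big)^{-\nu_j} . \]
If $\nu_d<1$, move the path onto the real axis. The quantity becomes $\sin(\pi\nu_d)\int_r^1|e^{-K}|g$, which is positive by Lemma \ref{critical}(i).

If $\nu_d\geq1$, expand in powers of $1-w$. By (\ref{budget}) we have $a\geq\frac23\geq\eta$. So, for $k\geq1$, the coefficient of $(1-w)^k$ in $\log U$ is
\[ \frac1k\sum_{j<d}\nu_j\big((1-p_j)^{-k}-1\big)-\frac\eta k\;\geq\; a-\frac\eta k\;\geq\;0 . \]
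Thus $U$ has non-negative coefficients. The same is true of $\frac v{rw}-2$, since $v\geq2r$. By (\ref{split}), $W_\sigma g$ is a series, with non-negative coefficients, of terms
\[ (1-w)^b(r-w)^{-m},\qquad b\geq\mu,\quad m\in\{\nu_d,\nu_d-1\}. \]
The term with $b=\mu$ and $m=\nu_d$ has a positive coefficient. The series converges uniformly on the upper semicircle with diameter $[\sigma,1]$. Since $b+2-m\geq2-\eta>0$, Lemma \ref{beta} gives $\im\int_\sigma^1W_\sigma g\,dw>0$, a contradiction.

\emph{Case 2: $\eta>\frac23$.} Take $\sigma\in(p_1,p_2)$. Then $\alpha(\sigma)\geq\eta>0$, so Lemma \ref{critical}(ii) gives $\im\int_\sigma^0W_\sigma g\,dw=0$. This time
\[ W_\sigma(w)=w^{\nu_1+\alpha(\sigma)}(w-p_1)^{-\nu_1}(1-w)^\mu\prod_{j\geq2}(p_j-w)^{-\nu_j} . \]
By (\ref{budget}),
\[ \nu_d-1-r(\mu+1)=(a+\eta-1)+r(\eta-1)\geq\frac\eta2+r(\eta-1)\geq r\Big(\frac{3\eta}2-1\Big)>0 . \]
Hence $(\nu_d-1)r^{-k}\geq\mu+1\geq\mu+(2r/v)^k$ for every $k\geq1$. Taking logarithms, we see that
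\[ (1-w)^\mu\Big(1-\frac wr\Big)^{-\nu_d}\qquad\text{and}\qquad(1-w)^\mu\Big(1-\frac{2rw}v\Big)\Big(1-\frac wr\Big)^{1-\nu_d} \]
have non-negative Taylor coefficients at $0$. So do the factors $(p_j-w)^{-\nu_j}$ with $2\leq j<d$. By (\ref{split}), $W_\sigma g$ is a non-zero series, with non-negative coefficients, of terms
\[ w^b(w-p_1)^{-\nu_1},\qquad b\geq\nu_1+\alpha(\sigma)-1 . \]
It converges uniformly on the upper semicircle with diameter $[0,\sigma]$. Lemma \ref{beta} gives $\im\int_\sigma^0W_\sigma g\,dw>0$, again a contradiction.
\end{proof}

The main result follows by combining these lemmas.

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Lemmas \ref{reduction}, \ref{extremal} and \ref{binomial}, together with the identity $\PP[\Bin(n,p)>k]=I_p(k+1,n-k)$ for integers $0\leq k<n$.

For (b), fix $\nu$ with $V(\nu)=v\geq2$ and let $n\to\infty$ in Lemma \ref{extremal}. Then $np\to v$, and $n$ times a beta variable of parameters $np+1$ and $n-np$ converges in distribution to $\Gamma_{v+1}$. Hence
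\begin{equation}\label{gamma}
J(\nu)\geq\PP[\Gamma_{v+1}\leq v],
\end{equation}
and Lemma \ref{reduction} applies. For integer $v$ the right side equals $\PP[\Poi(v)>v]$.

For (c) we may assume $v>0$. By Lemmas \ref{reduction} and \ref{cont}, it is enough to bound $J(\nu)$ for discrete $\nu$ with $V(\nu)=v$. Put $c=2/v\geq1$, and let $\phi(u)=1-\frac2\pi\omega(-\log u)$ for $0<u<1$. By Lemma \ref{descent} we have $0\leq\phi\leq1$, so $u\geq\int_0^u\phi$. Using (\ref{angle}) twice,
\[ 1-2J(c\nu)=\int_0^1\phi(u)\,cu^{c-1}\,du\;\geq\;\Big(\int_0^1\phi(u)\,du\Big)^c=\big(1-2J(\nu)\big)^c . \]
Since $V(c\nu)=2$, (\ref{gamma}) gives $J(c\nu)\geq1-5e^{-2}$. Therefore $1-2J(\nu)\leq(10e^{-2}-1)^{v/2}$.
\end{proof}

\section{Concluding remarks}\label{remarks}

We first verify the sharpness claims. When $np$ is an integer, $\Bin(n,p)$ attains the first bound in (a). For fixed rational $p$, as $n\to\infty$ with $np$ an integer, the Edgeworth expansion for lattice variables (see \cite{Janson}) gives
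\[ \PP[\Bin(n,p)>np]=\frac12-\frac{2-p}{3\sqrt{2\pi np(1-p)}}+o(n^{-1/2}) . \]
So the second bound in (a) is asymptotically exact. Taking $p$ small shows that (\ref{BE}) fails for every $C<\frac2{3\sqrt{2\pi}}$.

Next let $v\geq2$ be an integer, and let $np(1-p)=v$ with $p\leq\frac12$. As $n\to\infty$, the mean $np$ decreases to $v$. Hence, for large $n$,
\[ \PP[\Bin(n,p)\geq np]=\PP[\Bin(n,p)>np]=\PP[\Bin(n,p)\geq v+1], \]
and this tends to $\PP[\Poi(v)>v]$. Thus (b) gives the exact infimum at every integer variance $v\geq2$, both for $\PP[S>\EE S]$ and for $\PP[S\geq\EE S]$.

Some condition on the variance is needed for the beta and gamma bounds in (a) and (b). If $X_1,X_2$ are Bernoulli variables of means $p$ and $1-p$, then $\PP[S>\EE S]=v/2$, whereas both bounds are asymptotic to $v$ as $p\to0$. This example also shows that (c) has the correct order as $v\to0$.

We do not claim that the threshold $2$ is optimal, nor that (c) is sharp for $v<2$. It remains open whether (b) holds for all $v\geq1$. This would give $\PP[S>\EE S]\geq1-\frac2e$ at variance $1$.

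\end{document}
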